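\documentclass[preprint,3p]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\acore}{\alpha_{\mathrm{core}}}
\journal{}

\begin{document}
\begin{frontmatter}

\title{A sharp threshold for non-negative solutions to sparse random linear equations with biased signs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ homogeneous linear equations for $\alpha N$ non-negative unknowns. Every unknown enters a fixed number $k\ge3$ of randomly chosen equations, with independent coefficients $\pm1$ that are positive with a fixed probability $p\in(0,1)$. We prove that non-zero solutions appear at a sharp ratio $\alpha_c(k,p)$. It is the ratio at which the infinite random tree that describes the system locally begins to carry an equivariant solution. We also characterize it by a convex least-squares problem on this tree, but we do not obtain a closed formula. Above $\alpha_c$ every vector violates a positive fraction of the dual inequalities, and the solutions have extensive variability. In this phase we determine explicitly the dimension of the solution cone, the fraction of unknowns that can be positive, and the probability of solvability for a fixed finitely supported right-hand side.
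\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec1}

Stationary fluxes of irreversible reactions and stationary populations of competing species solve linear equations under a sign constraint. When the network is large and poorly known, one asks whether a random system of this kind has a non-negative solution. For Gaussian coefficients with non-zero mean, Landmann and Engel \cite{LE} found by the replica method that the answer changes at a sharp ratio of unknowns to equations. Their transition line contains the storage capacity of the perceptron \cite{Cover,Gardner} and the transition of a large resource competition model \cite{TM}. They also asked whether the minimal number of violated inequalities in the dual problem is related to the variability of the solutions.

Rigorous results of this type rest on sign symmetry \cite{Wendel,Cover,Tikhomirov} or on the geometry of dense Gaussian matrices \cite{ALMT,CS}. Reaction networks have neither property: a reaction involves only a few species, and production and consumption need not be equally likely. Sparse models have been studied with the cavity method \cite{DMMP,BZ}. Without the sign constraint the threshold of sparse linear equations over finite fields is known \cite{ACGM}, and the existence of a threshold has recently been proved for several Boolean constraint problems, see e.g.\ \cite{Zakharov}. For non-negative solutions of sparse equations with biased signs we know of no earlier proof that a threshold exists.

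The obstacle is that exact solvability is not a local property of a sparse matrix. A long directed cycle carries a non-negative circulation, and deleting a single arc destroys it. Moreover, solutions of the primal and of the dual problem may extend over many orders of magnitude, so that a vanishing fraction of the components could decide between the two.

Here we show that this does not happen when each unknown enters $k\ge3$ random equations with independent coefficients $\pm1$, for any bias. The threshold exists and is determined by the local limit of the system. It coincides with the threshold for an extensive number of violated dual inequalities and with the threshold for extensive variability, which answers the question of \cite{LE} at the level of thresholds for this ensemble. The main step is a pair of moment bounds for primal and dual vectors whose exponents are good enough for H\"older's inequality. Two classical ideas enter. One is the duality of extremal length \cite{Duffin}. The other is the use of a slightly increased density to make a branching structure robust, as in Riordan's treatment of the $k$-core \cite{Riordan}.

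Section~\ref{sec2} defines the model and states the threshold theorem. The moment bounds are derived in section~\ref{sec3} and the theorem is proved in section~\ref{sec4}. Section~\ref{sec5} relates the model to some familiar problems, section~\ref{sec6} describes the two phases, and section~\ref{sec7} concludes.

\section{Problem and notation}\label{sec2}

Fix $k\ge3$ and $p\in(0,1)$, and put $q=1-p$. The $M\times N$ matrix $\hat a$, with $M=\lfloor\alpha N\rfloor$, has independent rows $a_\mu$. Each row has $k$ non-zero entries at uniformly chosen positions. These are independent, equal to $+1$ with probability $p$ and to $-1$ otherwise. By Gordan's form of Farkas' lemma exactly one of the problems
\begin{equation}\label{primal}
 \hat a^Tx=0,\quad x\ge0,\quad x\ne0,
\end{equation}
and
\begin{equation}\label{dual}
 a_\mu\cdot y>0\quad\text{for all }\mu
\end{equation}
has a solution. We write $\kappa=\min_y\#\{\mu:a_\mu\cdot y\le0\}$. This is also the smallest number of unknowns whose deletion makes \eqref{primal} unsolvable.

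Let $G_\alpha$ be the signed bipartite graph that joins the unknown $\mu$ to the equation $i$ if $a_{\mu i}\neq0$. Locally it converges to the following tree $T_\alpha$. The root equation has a Poisson$(\alpha k)$ number of unknowns, each of these has $k-1$ further equations, and the construction is repeated at every new equation. The edges carry independent signs of bias $p$. An \emph{equivariant solution} is a measurable rule that assigns to each unknown $\mu$ a finite number $x_\mu\ge0$, depending only on the signed tree as seen from $\mu$, such that almost surely all equations hold. No integrability is required. Define
\begin{equation}
 \alpha_c=\inf\{\alpha:\ T_\alpha\text{ has an equivariant solution that is not a.s.\ zero}\}.
\end{equation}

\begin{theorem}\label{main}
For $k\ge3$ and $0<p<1$ we have $0<\alpha_c<\infty$.
\begin{itemize}
\item[(a)] If $\alpha<\alpha_c$, then \eqref{primal} has no solution with probability tending to one.
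\item[(b)] If $\alpha>\alpha_c$, there is $c>0$ such that $\kappa\ge cN$ with probability tending to one. In particular \eqref{primal} then has a solution.
\end{itemize}
\end{theorem}

\subsection{Local limits}

Give the unknown $\mu$ the time $\mu/N$. In the tree the times are independent and uniform on $[0,\alpha]$. Keeping the unknowns with time at most $\beta$ defines $G_\beta\subset G_\alpha$ and $T_\beta\subset T_\alpha$. Times are also used to break ties. The following hold in probability.
\begin{itemize}
\item[(G1)] The empirical law of the neighborhoods in $G_\alpha$ converges to $T_\alpha$, and the squared degrees sum to at most $CN$.
\item[(G2)] For each $\varepsilon>0$ there is $\delta>0$ such that every set of $u\le\delta N$ nodes spans at most $(1+\varepsilon)u$ edges.
\end{itemize}
The first is standard. For the second, the expected number of bad sets of size $u$ is at most $\binom{N+M}{u}2^{ku}(u/N)^{(1+\varepsilon)u}\le(C(u/N)^\varepsilon)^u$.

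A deterministic sequence of graphs with $N\to\infty$ is \emph{typical} if it satisfies (G1) and (G2) for large $N$. We may add countably many further properties whose probability tends to one. To prove that an event has probability tending to zero, it suffices to show that it cannot hold along a typical sequence.

Mark a typical sequence with values in compact spaces, such as $x_\mu\in[0,\infty]$ or $y_i\in[-\infty,\infty]$. A subsequence converges locally to a marked version of $T_\alpha$, which we call a \emph{limit} \cite{BS,AL}. For an equivariant function $f$ of nodes, edges or similar objects, $\langle f\rangle$ denotes its mean sum per equation. For a set this is its density. Every limit satisfies the mass transport principle $\langle\sum_vF(\cdot,v)\rangle=\langle\sum_uF(u,\cdot)\rangle$ for equivariant $F\ge0$.

\begin{lemma}\label{orient}
For $\varepsilon>0$ there is $\delta>0$ with the following property. Let $F$ be an equivariant set of nodes in a limit, with $\langle F\rangle\le\delta$. After passing to a limit with further marks, the edges within $F$ can be oriented, except for a set of density at most $\varepsilon\langle F\rangle$, so that each node has at most one outgoing edge.
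\end{lemma}

\begin{proof}
We may assume $\langle F\rangle>0$. Approximate $F$ in measure by a set $F'$ given by a finite-range, almost surely continuous rule, and apply this rule to the finite graphs. Orient every tree component towards a root. In every other component choose a connected spanning subgraph with one cycle and orient it with out-degree one. By (G2) at most $\varepsilon/2$ edges per node are left over. Pass to the limit. The edges within $F$ but not within $F'$ have arbitrarily small density.
\end{proof}

\subsection{The core}

Equation $i$ has two \emph{sides} $\ell=(i,\sigma)$, $\sigma=\pm1$, each consisting of the unknowns with $a_{\mu i}=\sigma$. The \emph{opposite sides} of an unknown $\mu$ are the $k$ sides $(j,-a_{\mu j})$. When $\mu$ is reached from $\ell=(i,\sigma)\ni\mu$, the $k-1$ opposite sides with $j\ne i$ are its \emph{children}. Iterating gives the descendants of $\ell$, and depth counts generations of sides. The \emph{branch} of a child is its component in $T_\alpha\setminus\mu$, a copy of $T_\alpha$. Probabilities concerning a side always refer to a child, whose sign is negative with probability $p$.

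Put $X_\ell=\sum_{\nu\in\ell}x_\nu$ and $Y_{(i,\sigma)}=\max(-\sigma y_i,0)$. The conditions $\hat a^Tx=0$, $x\ge0$ and $\hat ay\ge0$ imply, respectively,
\begin{align}
 x_\mu&\le X_\ell &&\text{for every opposite side $\ell$ of $\mu$},\label{X}\\
 Y_\ell&\le\textstyle\sum_{\ell'\text{ child of }\mu}Y_{\ell'} &&\text{for every }\mu\in\ell.\label{Y}
\end{align}
Both inequalities pass to limits in $[0,\infty]$. Both are preserved when $x$ or $Y$ is replaced by its minimum with a constant $t$.

We iterate them as follows. Start with weight one at a side $\ell$. In an \emph{$X$-flow} a side passes its full weight to each of its unknowns, and an unknown divides its weight among its children. In a \emph{$Y$-flow} a side divides its weight among its unknowns, and an unknown passes its full weight to each child. If the flow is stopped at finitely many endpoints $u$ with weights $h_u$, then $X_\ell\le\sum h_uX_u$ or $Y_\ell\le\sum h_uY_u$, respectively. A $Y$-flow that never divides weight is a \emph{selection}. An $X$-flow that never divides weight is a \emph{counter-selection}.

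Let $\mathcal A$ be a set of sides, with membership determined by the sign and the branch, of probability $w$. A side has a selection of depth $m$ with all endpoints in $\mathcal A$ with probability $\phi^m(w)$, the $m$-th iterate of
\begin{equation}\label{phi}
 \phi(w)=W(\alpha kw^{k-1}),\qquad W(\lambda)=p(1-e^{-q\lambda})+q(1-e^{-p\lambda}).
\end{equation}
Otherwise it has a counter-selection of depth $m$ with no endpoint in $\mathcal A$. The \emph{core} consists of the sides with an infinite selection. It is the tree version of the pure literal core of a Boolean formula \cite{Molloy}. By \eqref{X}, $X$ vanishes outside the core.

\begin{lemma}\label{fixed}
There is $\acore>0$ such that $\phi$ has no positive fixed point for $\alpha<\acore$ and exactly two, $w_-<w_+$, for $\alpha>\acore$. The smaller one is strictly decreasing in $\alpha$, and $\phi'(w_+)<1$. If $w>w_-$ then $\phi^m(w)\to w_+$. If $w<w_-$ then $\phi^m(w)\le e^{-c2^m}$ for large $m$.
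\end{lemma}

\begin{proof}
Positive fixed points correspond to solutions of $\alpha k=\lambda/W(\lambda)^{k-1}$. The right side diverges at $0$ and at $\infty$. Its derivative has the sign of $-G$, where
\[
 G=(k-1)\lambda W'-W=pq\lambda\,[g(p\lambda)+g(q\lambda)],\qquad g(t)=e^{-t}\Big(k-1-\frac{e^t-1}{t}\Big).
\]
We claim that $G$ has exactly one zero. Put $t_0=(k-2)/(k-1)$. Since $(tg)'=(k-1)(t_0-t)e^{-t}$, the function $G$ strictly decreases once $p\lambda$ and $q\lambda$ both exceed $t_0$.

Before that point $G$ is positive. Indeed $g$ decreases while it is positive, so $g>0.4$ on $(0,t_0]$; evaluate $g(1/2)$ for $k=3$ and $g(1)$ for $k\ge4$. Also $g>-0.4$ everywhere; use $g\ge\frac32e^{-t}-\frac12$ for $t\le\frac52$ and $g>-1/t$ otherwise. This proves the claim.

The assertions follow, since $\phi'=(k-1)\lambda W'/W$ at a fixed point and $\phi(w)\le\alpha kw^2$.
\end{proof}

The core therefore has probability $w_+$ for $\alpha>\acore$, and $\alpha_c\ge\acore$. We shall use the following consequence repeatedly:
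\begin{equation}\label{spread}
 \parbox{0.8\textwidth}{if $\mathcal A$ lies in the core and has probability larger than $w_-$, then almost surely every core side has a finite selection with all endpoints in $\mathcal A$.}
\end{equation}

\section{Moments of solutions to the two problems}\label{sec3}

\begin{proposition}\label{moments}
Let $\acore<\alpha_1<\alpha$. There are $s_x,s_y>1$ with $1/s_x+1/s_y<1$, and $\delta,C_0>0$, such that the following hold in every limit, for equivariant functions with values in $[0,\infty]$.
\begin{itemize}
\item[(i)] If $x$ satisfies \eqref{X} on $T_{\alpha_1}$ and $\langle x>1\rangle\le\delta$, then $\langle x^{s_x}\rangle\le C_0$.
\item[(ii)] If $Y$ satisfies \eqref{Y} on $T_\alpha$ and the core sides with $Y>1$ have density at most $\delta$, then $\langle Y^{s_y}\mathbf 1_{\mathrm{core}}\rangle\le C_0$.
\end{itemize}
\end{proposition}

Throughout, $s'$ denotes the conjugate exponent of $s$. We first prove the bounds on a family of well-connected places, called hubs, and then extend them.

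\subsection{Two general estimates}

\begin{lemma}\label{hubs}
Consider an equivariant family of hubs in a limit, at most two per node, with values $V\in[0,\infty]$. Suppose that each hub $v$ is the root of two subtrees, each leaving $v$ by a single edge, these two edges being different. Each subtree has at most $n$ nodes, lies within distance $D$ of $v$, and carries weights $h_u\ge0$ on hubs at its leaves such that
\[
 V_v\wedge t\le\sum_uh_u(V_u\wedge t)\quad\text{for all }t,\qquad \|h\|_{s'}\le\gamma .
\]
If $16D\gamma^s(1+s\log2n)<1$, there are $\delta,\varepsilon,C>0$, not depending on $V$ or on the limit, such that $\langle V>1\rangle\le\delta$ implies $\langle V^{s+\varepsilon}\rangle\le C$.
\end{lemma}

\begin{proof}
The hypotheses persist for a slightly larger $s$. It is therefore enough to bound $t^sP(t)$, where $P(t)=\langle V>t\rangle$.

Let $t\ge1$, and let $F$ be the union of the subtrees of all hubs with $V>t$. Then $\langle F\rangle\le2nP(t)$. For small $\delta$, Lemma~\ref{orient} orients $F$ with exceptional edges of density at most $P(t)/(8D)$. For each hub $v$ with $V_v>t$ choose a subtree that does not begin with the outgoing edge of $v$. Along any path from $v$ in this subtree all edges point towards $v$, until an exceptional edge is met.

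From a given node at most $2D$ hubs can be reached along a directed path of length between $1$ and $D$, and likewise of length between $0$ and $D-1$. Hence an exceptional edge is the first one on a path for at most $4D$ hubs. So at least half of the chosen subtrees, in density, contain no exceptional edge. Each hub is a leaf of at most $2D$ of these intact subtrees.

By H\"older's inequality $t^s\le\gamma^s\sum_u(V_u\wedge t)^s$. The terms with $V_u\le t/2n$ contribute at most $t^s/2$. Mass transport along the intact subtrees gives
\[
 t^sP(t)\le8D\gamma^s\big\langle(V\wedge t)^s\mathbf 1_{V>t/2n}\big\rangle
 \le8D\gamma^s(1+s\log2n)\sup_{u\le t}u^sP(u).
\]
The prefactor is less than $1/2$. Thus $t^sP(t)$ never exceeds the density of hubs.
\end{proof}

\begin{lemma}\label{transfer}
Let $V_v\le\sum_{u:\,v\to u}V'_u$ for an equivariant relation whose in-degrees and out-degrees have all moments. For $s\ge1$ and $\varepsilon>0$, a bound on $\langle V'^{\,s+\varepsilon}\rangle$ implies a bound on $\langle V^s\rangle$.
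\end{lemma}

\begin{proof}
Let $n_v$ be the out-degree. By Young's inequality, $V_v^s\le n_v^{s-1}\sum_uV_u'^{\,s}\le\sum_u(n_v^A+V_u'^{\,s+\varepsilon/2})$ for a suitable $A$. Apply mass transport and H\"older's inequality to the last term.
\end{proof}

\subsection{Choice of the exponent}

Fix $\alpha_2\in(\alpha_1,\alpha)$ and $w_0$ with $w_-(\alpha_2)<w_0<w_-(\alpha_1)$. The mean number of descendants at depth $r$ is at most $K^r$, where $K=\alpha k^2$. By Minkowski's inequality the $A$-th moment of the size of a ball of radius $r$ is at most $C_A^r$.

Let $d_r(\ell)$ be the minimum of $\|h\|_{s'}$ over the $X$-flows of depth $r$ from $\ell$, where endpoints outside the core are discarded. Then $d_0=\mathbf 1_{\mathrm{core}}$. Optimizing the division at each unknown gives
\[
 d_{r+1}(\ell)^{s'}=\sum_{\mu\in\ell}\Big(\sum_{\ell'\text{ child of }\mu}d_r(\ell')^{-s}\Big)^{-s'/s}.
\]
Let $e_r(\ell)$ be the minimum of $\|h\|_s$ over the $Y$-flows of depth $r$ with all endpoints in the core, with $e_r=\infty$ if there is none. Optimizing the division at $\ell$ gives
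\[
 e_{r+1}(\ell)^{-s'}=\sum_{\mu\in\ell}\Big(\sum_{\ell'\text{ child of }\mu}e_r(\ell')^{s}\Big)^{-s'/s}.
\]
Consequently
\begin{equation}\label{recip}
 e_r=1/d_r .
\end{equation}
On one tree the two norms cannot both be small. They can on two trees of slightly different densities.

\begin{lemma}\label{exponent}
There are $c>0$ and $1<s_0<s_1$ such that for every large $r$ some $s\in[s_0,s_1]$ satisfies
\[
 \PP\big(d_r>e^{-cr}\text{ in }T_{\alpha_1}\big)\le w_0,\qquad
 \PP\big(e_r\le e^{-cr}\text{ in }T_{\alpha_2}\big)\ge w_0-o(1).
\]
\end{lemma}

\begin{proof}
Work first in $T_{\alpha_1}$. Equal division gives $\EE d_r^{s'}\le(K2^{-s'})^r$. Hence, for $s=s_0$ close to one, $d_r\le(2/3)^r$ with probability $1-o(1)$. Choose $c>0$ with $e^{-c}>2/3$ and $e^{2cs_0'}\alpha_1/\alpha_2<1$.

From a core side every $X$-flow sends total weight at least one to core endpoints, as one sees by following an infinite selection. So $d_r\ge(2K)^{-r/s}$ with probability $w_+(\alpha_1)-o(1)>w_0$. For large $s=s_1$ this bound exceeds $e^{-cr}$. Since $d_r$ is continuous and non-decreasing in $s$, there is $s\in[s_0,s_1]$ with
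\[
 \PP(d_r>e^{-cr})\le w_0\le\PP(d_r\ge e^{-cr}).
\]

Now restrict an optimal flow of $T_{\alpha_2}$ to $T_{\alpha_1}$. Given the signed tree $T_{\alpha_2}$, each path of $r$ unknowns survives with probability $(\alpha_1/\alpha_2)^r$. By Markov's inequality, the probability that $d_r<e^{cr}$ in $T_{\alpha_2}$ while $d_r\ge e^{-cr}$ in $T_{\alpha_1}$ is at most $(e^{2cs'}\alpha_1/\alpha_2)^r=o(1)$. Apply \eqref{recip}.
\end{proof}

In the next two subsections $r$ is large, $s$ is given by this lemma, and $j=\lceil\sqrt r\rceil$. We prove (i) for some $s_x>s$ and (ii) for some $s_y>s'$.

\subsection{The primal problem}

Work in $T_{\alpha_1}$. Suppose that sides are declared \emph{safe} according to their descendants, with $\PP(\text{unsafe})\le w_0$. Call a side \emph{good} if it has an $X$-flow of depth $r+2j$ with the following properties, where sides outside the core may be discarded. All endpoints are safe. The flow and the unknowns in its endpoints use at most $e^{Cr}$ nodes. The weights passed to these unknowns have $\ell^{s'}$-norm at most $e^{-cr/2}$.

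Uniformly in the choice of safe sides, a side is good with probability $1-o(1)$. Indeed, each of the following has probability $1-o(1)$:
\begin{itemize}
\item there is a counter-selection of depth $j$ whose endpoints have $d_r\le e^{-cr}$, by Lemmas~\ref{fixed} and~\ref{exponent};
\item every descendant at depth $j+r$ has a counter-selection of depth $j$ with safe endpoints, because $K^{j+r}\phi^j(w_0)\to0$;
\item there are at most $e^{Cr}$ descendants down to depth $r+2j+1$, and none of them has more than $e^{cr/4}$ descendants within $j+1$ generations, by the moment bound with large $A$.
\end{itemize}
Concatenating the first counter-selection, the optimal flows of depth $r$ and the last counter-selections gives the required flow.

Start with all sides safe. Repeatedly redefine a side to be safe if all children of all its unknowns are good. The probability of being unsafe remains $o(1)\le w_0$, and the safe sets decrease. Their intersection is a fixed point of the procedure, because goodness involves only finitely many sides.

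For this fixed point, let the hubs be the unknowns with at least two good opposite sides. Every unknown in a safe side is a hub, since $k-1\ge2$. Lemma~\ref{hubs} applies to $V=x$ with $\gamma=e^{-cr/2}$, $D=O(r)$ and $\log n=O(r)$. It bounds a moment of order larger than $s$ on the hubs.

For an arbitrary unknown $\mu$ take one opposite side, and let $\tau$ be the least depth of a counter-selection from it with safe endpoints. Then $x_\mu$ is at most the sum of $x$ over the hubs within distance $2\tau+2$. The tail $\PP(\tau>m)\le\phi^m(w_0)$ is doubly exponential, while moments of balls grow exponentially. So the out-degree of this relation has all moments. The same holds for the in-degree: by mass transport, the $A$-th moment of the contribution of $\tau=m$ is at most $\langle\mathbf 1_{\tau=m}|B_{4m+4}|^{A}\rangle$, where $B_R$ is the ball of radius $R$. Lemma~\ref{transfer} proves (i).

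\subsection{The dual problem}

\emph{Construction of hubs.} Consider an unknown reached from one of its equations, with its children at depth zero. Call it a core unknown if all children are in the core. In $T_{\alpha_2}$ this has probability $\beta_2=w_+(\alpha_2)^{k-1}$. Fix $\eta<(1-\alpha_2/\alpha)\beta_2/2$.

From a core unknown of $T_{\alpha_2}$, continue through every side that contains exactly one core unknown, and stop at the sides containing at least two. The mean number of sides reached at depth $m$ is at most $(k-1)\phi'(w_+)^m$. So there is a constant $m_0$ such that this selection has depth at most $m_0$, except with probability $\eta$.

Put $R=r+j$. By Lemmas~\ref{fixed} and~\ref{exponent}, with probability $1-o(1)$ each core side at depth $m\le m_0+1$ has a selection of depth $j-m$ whose endpoints satisfy $e_r\le e^{-cr}$. It then has a $Y$-flow down to depth $R$ with core endpoints and norm at most $k^je^{-cr}$.

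Now suppose that some unknowns in the sides at depth $R$ are marked. Call the initial unknown \emph{good} if it starts a selection of depth at most $m_0$ with the following property. Every endpoint contains two unknowns, each starting a $Y$-flow down to depth $R$ that has at most $e^{Cr}$ nodes, has $\ell^s$-norm at most $e^{-cr/2}$, and ends only in sides containing a marked unknown. We have shown that in $T_{\alpha_2}$, with the core unknowns marked, goodness has probability at least
\[
 \beta_2-2\eta>\beta:=\beta_2\alpha_2/\alpha .
\]

Goodness is preserved by adding unknowns or marks. If in $T_\alpha$ the unknowns at depth $R$ are marked independently with probability at least $\beta$, then the marked ones have Poisson intensity at least that of the core unknowns in $T_{\alpha_2}$. So goodness again has probability at least $\beta$. Start with all unknowns marked and repeatedly mark the good ones. In the decreasing limit the marked and the good unknowns coincide. They are determined by their descendants and have probability at least $\beta$.

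Let the hubs be the sides containing two unknowns that start $Y$-flows of depth at most $R$, with the above bounds on size and norm, whose endpoints contain good unknowns. Hubs lie in the core. Extending these flows through the good unknowns leads to hubs again and multiplies size and norm by at most $k^{m_0+3}$. Lemma~\ref{hubs}, with $s'$ in place of $s$, bounds a moment of $Y$ of order larger than $s'$ on the hubs.

\emph{Extension to the core.} From now on $\phi$ and $w_\pm$ refer to $T_\alpha$. A side contains a good unknown with probability at least $w_+(\alpha_2)>w_-$. By \eqref{spread} every core side has a finite selection ending in hubs. Let its \emph{cost} be the least number of endpoints of such a selection, and let the cost of an unknown be the sum of the costs of its children.

Call the step from $\ell$ through $\mu\in\ell$ to a child $\ell'$ \emph{forced} if the other $k-2$ children of $\mu$ are in the core and all other unknowns of $\ell$ have cost larger than $L$. In an optimal selection, every step from a side of cost larger than $L$ is forced. A side of cost at most $L$ reaches its hubs within $L$ generations. Hence $Y_\ell$ is at most the sum of $Y$ over the hubs within $L$ generations of the end of a forced path from $\ell$. By two applications of Lemma~\ref{transfer}, it remains to show that the numbers of forced paths starting and ending at a side have all moments.

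Put $\lambda_L=\alpha k\,\PP(\text{an unknown has cost}\le L)$, which tends to $\alpha kw_+^{k-1}$. In either direction, the mean numbers of forced steps form a $2\times2$ matrix indexed by the signs. It has rank one and eigenvalue
\[
 \rho_L=(k-1)\alpha kw_+^{k-2}\,pq\,(e^{-p\lambda_L}+e^{-q\lambda_L})\longrightarrow\phi'(w_+)<1 .
\]
Fix $L$ with $\rho_L<1$. The number of paths satisfies a recursion $Z=1+\sum_uI_uZ_u$, where the number of terms has all moments and $I_u$ indicates that the step to or from $u$ is forced. Given the first generation and its signs, the $Z_u$ are independent, and each $I_u$ is independent of its own $Z_u$. For paths ending at a side this holds because, at the equation of $u$, the indicator $I_u$ uses the unknowns of $u$ while $Z_u$ uses those of the other side.

Truncate the paths at a finite length and expand $Z^A$. The terms $I_uZ_u^A$ give the above matrix applied to the $A$-th moments. In all other terms drop the indicators, which leaves products of lower moments. Induction on $A$ bounds all moments uniformly in the length. This proves (ii) and completes the proof of Proposition~\ref{moments}. \qed

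\section{The transition point}\label{sec4}

\subsection{Below the threshold}\label{below}

We prove Theorem~\ref{main}(a) together with an inhomogeneous version. Let $b$ be a fixed vector with $m\ge0$ non-zero entries. Suppose that $\alpha<\alpha_c$, and that along a typical sequence $\hat a^Tx=b$ has a solution $x\ge0$ with $n\ge1$ positive components.

These unknowns have $kn$ edges and touch at most $kn/2+m$ equations. By (G2) with $\varepsilon=1/10$, either $n\ge\delta_0N$ for a constant $\delta_0>0$, or $n\le5m$. The second case is impossible. We may assume that the $m$ equations with $b_i\ne0$ have disjoint tree neighborhoods of growing radius. A bounded component of the support in such a tree would leave an equation with $b_i=0$ that is touched exactly once.

Choose $\alpha_1\in(\alpha,\alpha_c)$ and extend $x$ by zero to $G_{\alpha_1}$. For small $\delta>0$, scale $x$ so that its $\lceil\delta N\rceil$-th largest entry is one. A limit satisfies \eqref{X} and $\langle x>1\rangle\le\delta\le\langle x\ge1\rangle$. In particular $T_\alpha$ has a core, so $\alpha_1>\acore$. By Proposition~\ref{moments}(i) the limit is integrable if $\delta$ is small enough, and it solves all equations. Its conditional expectation given the signed tree $T_{\alpha_1}$ is a non-zero equivariant solution. This contradicts $\alpha_1<\alpha_c$ and proves (a).

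A union bound over the signs of $y$ shows that \eqref{dual} is solvable with probability at most $2^N(1-\min(p,q)^k)^M$. Together with (a) this gives $\alpha_c<\infty$.

\subsection{The support of equivariant solutions}

\begin{lemma}\label{support}
Let $\alpha>\alpha_c$. There are $\alpha_0\in(\alpha_c,\alpha)$ and an equivariant solution $x$ on $T_{\alpha_0}$ such that almost surely every core side of $T_\alpha$ has a finite selection ending at equations touched by the support of $x$.
\end{lemma}

\begin{proof}
Countably many equivariant solutions can be added with sufficiently small positive coefficients. So there is one with maximal support $S(T_\beta)$. Every equivariant solution is integrable, by Proposition~\ref{moments}(i) after scaling. Taking conditional expectations therefore shows that $S(T_\beta)$ increases with $\beta$. Choose $\alpha_0\in(\alpha_c,\alpha)$ at which its density is differentiable, let $x$ have support $S(T_{\alpha_0})$, and write $T=T_{\alpha_0}$. We claim that almost surely, for every unknown $\mu$,
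\begin{equation}\label{finite}
 S(T\setminus\mu)\subset S(T)\quad\text{and}\quad S(T)\setminus S(T\setminus\mu)\text{ is finite}.
\end{equation}

Let $T^\eta=T_{(1-\eta)\alpha_0}$, so that unknowns are deleted independently with probability $\eta$. The set $S(T)\setminus S(T^\eta)$ has density $O(\eta)$. Condition on the deletion of $\mu$. Then $S(T^\eta)$ lies in both $S(T)$ and $S(T\setminus\mu)$. As $\eta\to0$ it converges locally in probability to $S(T\setminus\mu)$, since $T\setminus\mu$ consists of $k$ copies of $T$. This gives the inclusion.

Next let each element of $S(T)\setminus S(T^\eta)$ send unit mass to the deleted unknown within distance $R$, if there is exactly one. Mass transport gives
\[
 \eta\,\big\langle\,|B_R(\mu)\cap S(T)\setminus S(T\setminus\mu)|\,(1-\eta)^{|B_{2R}(\mu)|}\big\rangle\le C\eta .
\]
Letting $\eta\to0$ and then $R\to\infty$ proves \eqref{finite}.

Call a child side $\ell$ a \emph{seed} if it has a finite selection, inside its branch $T_\ell$ in $T$, that ends at equations touched by $S(T_\ell)$. An equation touched by a support contains unknowns of that support on both sides. So if $\mu\in S(T)$, we can continue from $\mu$ through unknowns of $S(T)$. By \eqref{finite} we reach $S(T\setminus\mu)$ after finitely many steps. Hence all opposite sides of $\mu$ are seeds.

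Applying this inside $T_\ell$ shows that each seed has a finite selection of positive depth that ends in seeds. Let $\mathcal A$ be the set of sides with a finite selection in $T$ ending in seeds. It lies in the core, and its probability $w>0$ satisfies $w\le\phi(w)$ at $\alpha_0$. Thus $w\ge w_-(\alpha_0)>w_-(\alpha)$. The lemma follows from \eqref{spread} and the inclusion in \eqref{finite}.
\end{proof}

\subsection{Above the threshold}

In a finite graph, call a side a core side if it has a selection of depth $m_N$, where $m_N\to\infty$ slowly. These sides converge to the core of $T_\alpha$.

\begin{proposition}\label{vanish}
Let $\alpha>\alpha_c$. Along a typical sequence, if $y$ satisfies $a_\mu\cdot y\ge0$ for all but $o(N)$ unknowns, then $Y$ vanishes on all but $o(N)$ core sides.
\end{proposition}

\begin{proof}
Take $\alpha_0$ and $x$ from Lemma~\ref{support}, and fix $\alpha_1\in(\alpha_0,\alpha)$. Let $\EE_1$ be the conditional expectation given the signed tree $T_{\alpha_1}$ without its times. Then $\bar x=\EE_1x$ is an equivariant solution. Let $S$ be its support and $U$ the set of equations touched by $S$. Both sides of an equation in $U$ belong to the core.

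Suppose the assertion fails. For a small $\delta>0$ we can then scale $y$ so that the $\lceil\delta N\rceil$-th largest value of $Y$ on the core is one. In a limit, the core sides with $Y>1$ have density at most $\delta$ and those with $Y\ge1$ have density at least $\delta$. We show that this limit vanishes on $U$. Lemma~\ref{support} and \eqref{Y} then give $Y=0$ on the whole core, a contradiction.

\emph{Step 1: the inequalities on $S$ are equalities.} By Proposition~\ref{moments} we have $\langle x^{s_x}\rangle<\infty$ and $\langle|y|^{s_y}\mathbf 1_U\rangle\le C_0$. Degrees have all moments and $1/s_x+1/s_y<1$. So $\bar x_\mu|y_i|$ is integrable over the edges, and mass transport gives
\[
 \langle\bar x_\mu\,a_\mu\cdot y\rangle=\Big\langle y_i\sum_\mu a_{\mu i}\bar x_\mu\Big\rangle=0 .
\]
Hence $a_\mu\cdot y=0$ for all $\mu\in S$.

\emph{Step 2: these equalities nearly determine $y$ on $U$.} Let $\omega_\nu$ indicate that $\nu\in T_{\alpha_0}$. Under $\EE_1$ these variables are independent with mean $\theta=\alpha_0/\alpha_1$. Define
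\[
 H_{\mu\nu}=\EE_1[x_\mu(\omega_\nu-\theta)].
\]
Each column of $H$ is supported in $S$ and solves the equations, $\sum_\mu a_{\mu i}H_{\mu\nu}=0$. Also $H_{\nu\nu}=(1-\theta)\bar x_\nu>0$ on $S$. By Khintchine's inequality and duality, row $\mu$ has $\ell^2$-norm at most $C(\EE_1x_\mu^{s_x})^{1/s_x}<\infty$.

Given $\varepsilon>0$, set the rows of norm larger than $\Lambda$ to zero. Here $\Lambda$ is so large that the set $B$ of equations touched by these rows has density at most $\varepsilon$. By mass transport, the columns of the resulting matrix are almost surely square summable.

For $i\in U\setminus B$ choose $\nu\in S$ adjacent to $i$, and let $z$ be the modified column $\nu$. Sum the equalities $z_\mu\,a_\mu\cdot y=0$ over the first $m$ generations of unknowns in the component of $i$ in $T_{\alpha_1}\setminus\nu$. The coefficient of $y_i$ is $-a_{\nu i}H_{\nu\nu}\ne0$. The coefficients at the other interior equations vanish outside $B$. The coefficients at the last generation have square sum tending to zero as $m\to\infty$. We obtain finite relations
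\begin{equation}\label{relation}
 y_i=\sum_{l\in U}E_{il}y_l+\sum_{l\in B}F_{il}y_l,\qquad\sum_lE_{il}^2\le\varepsilon^2,
\end{equation}
with coefficients depending only on $T_{\alpha_1}$. The cancellations are integer linear conditions on $z$, so the coefficients may be taken rational.

\emph{Step 3: counting sign patterns.} Let $t$ be a large integer and $\varepsilon=t^{-4}$. The data in \eqref{relation} are discrete. They therefore agree with a finite-range, almost surely continuous rule outside a set of density $1/t$. Applied to $G_{\alpha_1}$, this rule gives sets $U_N,B_N$ and matrices $E,F$ that do not depend on $y$. We have $\|E\|_{\mathrm{HS}}^2\le\varepsilon^2N$, and $F$ has at most $CN/t$ non-zero columns. Here and below $C$ does not depend on $t$.

Let $L_0$ be the span of the left singular vectors of $E$ with singular value larger than $\sqrt\varepsilon$. Its dimension is at most $\varepsilon N$, and $Ey'$ is within $\sqrt N/t$ of $L_0$ whenever $\|y'\|_\infty\le t$. The set $B'=\{i\in U_N:|y_i|>t\}$ has at most $CN/t$ elements. Let $L(B')$ be spanned by $L_0$, the columns of $F$, and the columns of $E$ indexed by $B'$. Since \eqref{relation} holds in the limit, for large $N$ there is $v\in L(B')$ with
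\begin{equation}\label{close}
 |y_i-v_i|\le2t^{-1/2}\quad\text{for all but $CN/t$ elements of }U_N .
\end{equation}

For $c>0$ let $J(v)=\{i\in U_N:|v_i|>c\}$, together with the signs of $v$ on this set. There are $e^{O(N\log t/t)}$ possible sets $B'$. Each $L(B')$ has dimension at most $CN/t$, so the $2N$ hyperplanes $v_i=\pm c$ divide it into $e^{O(N\log t/t)}$ faces. All signed sets $J(v)$ thus belong to a family of size $e^{O(N\log t/t)}$ that is determined by $G_{\alpha_1}$.

The unknowns with times in $(\alpha_1,\alpha]$ are independent of this family. Fix a member with $|J|\ge cN$. With probability at least $1-e^{-c'N}$, at least $c'N$ of these unknowns have all their entries in $J$, with signs opposite to those of $J$. Here $c'>0$ does not depend on $t$. For large $t$ this holds for all such members simultaneously, with probability tending to one. We include these properties, for rational $c$ and large integer $t$, in the definition of a typical sequence.

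If the limit does not vanish on $U$, choose a rational $c>0$ such that $\{i\in U:|y_i|>2c\}$ has density larger than $2c$. For large $t$, \eqref{close} gives $|J(v)|\ge cN$, and $y$ has the sign of $v$ on all but $CN/t$ elements of $J(v)$. By (G1) these exceptions touch at most $CN/\sqrt t$ unknowns. Hence $a_\mu\cdot y<0$ for at least $c'N/2$ unknowns, contrary to the hypothesis.
\end{proof}

If Theorem~\ref{main}(b) were false, a diagonal choice would give a typical sequence with $\kappa=o(N)$. Apply Proposition~\ref{vanish} to a minimizing $y$. There are $(\alpha w_+^k+o(1))N$ unknowns whose opposite sides are all in the core. For all but $o(N)$ of them $Y$ vanishes on every opposite side, which means $a_\mu\cdot y\le0$. This contradicts $\kappa=o(N)$, and Theorem~\ref{main} is proved. \qed

\section{Special cases}\label{sec5}

\subsection{A perceptron with diluted patterns}

Let each of $\alpha N$ input patterns $\xi_\mu$ have $k$ active entries $\pm1$ at random positions. Suppose that each entry agrees with the output $\lambda_\mu=\pm1$ independently with probability $p$. Storing the patterns means solving \eqref{dual} for $a_\mu=\lambda_\mu\xi_\mu$. By Theorem~\ref{main} this perceptron has a sharp capacity $\alpha_c(k,p)$, and tolerating $o(N)$ errors does not increase it. For dense Gaussian inputs the corresponding thresholds are those of \cite{Cover,Gardner,CS}.

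The problem of \cite{LE} has the same form. Projecting the vectors $a_\mu$ of that paper along the right-hand side gives a homogeneous system with biased Gaussian vectors, and their parameter $\zeta$ measures the bias. Our model is its analogue at finite connectivity.

\subsection{Random reaction networks}

Read the equations as chemical species and the unknowns as irreversible reactions. Each reaction produces or consumes one molecule of each of $k$ species. No conservation law is imposed. A solution of \eqref{primal} is a stationary flux, and $\kappa$ is the smallest number of reactions whose removal stops all stationary fluxes. Theorem~\ref{main} excludes an intermediate range of $\alpha$ in which the network operates but depends on $o(N)$ indispensable reactions.

\section{The two phases away from criticality}\label{sec6}

Although $\alpha_c$ is only given implicitly, the solvable phase can be described explicitly. Let $\mathcal K=\{x\ge0:\hat a^Tx=0\}$. For $\alpha>\alpha_c$ let $w_+$ be the largest fixed point of \eqref{phi}, and put
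\[
 u_+=1-e^{-p\alpha kw_+^{k-1}},\qquad u_-=1-e^{-q\alpha kw_+^{k-1}} .
\]
These are the probabilities that a positive and a negative side belong to the core.

\begin{theorem}\label{explicit}
Let $k\ge3$ and $0<p<1$. Fix a vector $b\ne0$ with $m_+$ positive and $m_-$ negative entries, all others being zero. The probability that $\hat a^Tx=b$ has a solution $x\ge0$ tends to $0$ for $\alpha<\alpha_c$ and to $u_+^{m_+}u_-^{m_-}$ for $\alpha>\alpha_c$. For $\alpha>\alpha_c$, in probability,
\[
 \frac{\#\{\mu:\ x_\mu>0\text{ for some }x\in\mathcal K\}}{M}\to w_+^k,\qquad
 \frac{\dim\mathcal K}{N}\to\alpha w_+^k-u_+u_- .
\]
\end{theorem}

\begin{proof}
The case $\alpha<\alpha_c$ was treated in section~\ref{below}. Let $\alpha>\alpha_c$. Apply Proposition~\ref{vanish} to an element of maximal support of the cone $\mathcal C=\{y:\hat ay\ge0\}$. It follows that all of $\mathcal C$ vanishes on all but $o(N)$ of the equations with two core sides. By Lemma~\ref{support}, \eqref{Y} and local convergence, all but $o(N)$ core sides $(i,\sigma)$ then satisfy $\sigma y_i\ge0$ throughout $\mathcal C$.

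The equations are exchangeable. So if all sides $(i,\operatorname{sign}b_i)$ with $b_i\ne0$ are in the core, then $b\cdot y\ge0$ on $\mathcal C$, except on an event of vanishing probability. Farkas' lemma gives a solution. If one of them is not in the core, it has a counter-selection that dies out at finite depth. Setting $Y=1$ on its sides and $y=0$ elsewhere gives $y\in\mathcal C$ with $b\cdot y<0$. The neighborhoods of the equations are asymptotically independent, which gives the stated limit.

An unknown can be positive exactly if $a_\mu\cdot y=0$ throughout $\mathcal C$. Up to $o(N)$ exceptions, these are the unknowns whose $k$ opposite sides are in the core: the first paragraph gives one inclusion and \eqref{X} the other. Their vectors $a_\mu$ span $\mathcal C^\perp$. Up to $o(N)$ dimensions, this is the coordinate space of the equations with two core sides, which have density $u_+u_-$. Subtracting this rank from the number of these unknowns gives $\dim\mathcal K$.
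\end{proof}

In particular, the fraction of unknowns that can be positive jumps at $\alpha_c$.

A cone of high dimension may still be very thin. A better measure of variability is the statistical dimension $\Delta=\EE_g\|\Pi_{\mathcal K}g\|^2$, where $\Pi_{\mathcal K}$ is the projection onto $\mathcal K$ and $g$ is a standard Gaussian vector \cite{ALMT}. It is bounded below in terms of the number of violated inequalities.

\begin{proposition}\label{variability}
Every real $M\times N$ matrix satisfies $\Delta\ge\kappa^4/(8\pi M^3)$.
\end{proposition}

\begin{proof}
Let $P=\mathcal K\cap[0,1]^M$. For any set $B$ of unknowns, linear programming duality gives
\begin{equation}\label{lp}
 \max\Big\{\sum_\mu x_\mu:\ x\in P,\ x|_B=0\Big\}=\min_y\sum_{\mu\notin B}(1-a_\mu\cdot y)_+\ge\kappa-|B| .
\end{equation}
Include each unknown in $B$ independently with probability $\theta=\kappa/2M$. Then
\[
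 \EE\max_{x\in P}\sum_\mu(\theta-\mathbf 1_{\mu\in B})x_\mu\ge\theta(\kappa-\theta M)=\frac{\kappa^2}{4M}.
\]
By symmetrization and contraction the left side is at most $\sqrt{\pi/2}\,\EE\max_{x\in P}g\cdot x$, which is at most $\sqrt{\pi M\Delta/2}$.
\end{proof}

In our ensemble, therefore, $\kappa$ and $\Delta$ both vanish below $\alpha_c$ and are both of order $N$ above it, with probability tending to one.

Finally, the threshold is that of a convex problem on the tree. Let
\[
 \mathcal E(\alpha)=\inf_y\big\langle(1-a_\mu\cdot y)_+^2\big\rangle,
\]
where the infimum runs over bounded rules that compute $y_i$ from a neighborhood of $i$ of bounded radius in the signed tree $T_\alpha$.

\begin{proposition}
We have $\mathcal E(\alpha)=0$ for $\alpha<\alpha_c$ and $\mathcal E(\alpha)>0$ for $\alpha>\alpha_c$.
\end{proposition}

\begin{proof}
If $\mathcal E>0$, the constant $1$ lies outside the $L^2$-closure of the cone of functions $a_\mu\cdot y-z_\mu$ with $z\ge0$. A separating vector $x\ne0$ satisfies $x\ge0$ and $\langle x_\mu\,a_\mu\cdot y\rangle=0$ for every rule $y$. By mass transport it is an equivariant solution, so $\alpha\ge\alpha_c$.

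If $\alpha>\alpha_c$, Theorem~\ref{main} and \eqref{lp} give a limit solution with $0\le x\le1$ and $\langle x\rangle>0$. For every rule $y$ we have $\langle x\rangle=\langle x_\mu(1-a_\mu\cdot y)\rangle\le\langle(1-a_\mu\cdot y)_+\rangle$. Hence $\mathcal E>0$.
\end{proof}

\section{Conclusion}\label{sec7}

For sparse equations with $k\ge3$ independent coefficients $\pm1$ per unknown, we have proved that non-negative solutions appear at a sharp ratio for every bias. Exact solvability, solvability after deleting a small fraction of the unknowns, extensive variability, and a positive least-squares residual of the dual problem on the tree all set in at this one ratio. A calculation on the infinite tree therefore locates the transition of the exact finite problem.

We have not obtained a closed formula for $\alpha_c$, and the point $\alpha=\alpha_c$ is not covered. The proof uses the independence of the signs in Lemma~\ref{fixed}. It uses the equal magnitudes of the coefficients in \eqref{X} and \eqref{Y}, and in particular to keep the exponent in Lemma~\ref{exponent} away from $1$ and $\infty$. Whether the several thresholds still coincide for widely varying magnitudes remains open.

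\end{document}
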